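# Local Search on Correlated and Noisy Loss Landscapes: Sharp Asymptotics Without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Hill climbing is a strong baseline for neural architecture search (NAS). White, Nolen and Savani gave equations for the probability that it ends near the optimum, assuming that the neighbors of an architecture have conditionally independent losses. On search spaces such as that of NASBench-201, this assumption rules out correlation between neighbors. We remove it for isotropic Gaussian landscapes on large Hamming graphs, and we allow noisy evaluations. We determine *(1)* the typical true loss of the output in closed form, *(2)* the exact exponent of the probability of reaching any better level, and *(3)* for exponentially decaying correlations and positive noise, the number of starting points that end within $\epsilon$ of the global optimum, down to $\epsilon=0$. We also prove that more noise never improves the exponent.

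## 1 Introduction

Many NAS search spaces assign one of $q$ operations to each of $L$ positions. Local search evaluates the $s=(q-1)L$ architectures one edit away, moves to the best, and repeats until no edit helps. White et al. [2021] found this method very competitive, especially when training noise is small. Their main theorem expresses the expected number of local minima, and of starting points that end within $\epsilon$ of the optimum, through two densities. The first, $\mathrm{pdf}_n$, describes the loss of one architecture. The second, $\mathrm{pdf}_e$, describes the loss of a neighbor given that loss.

That theorem has three limitations. It treats neighbors as conditionally independent, which for $q\ge3$ and positive densities forces $\mathrm{pdf}_e(x,\cdot)=\mathrm{pdf}_n$ (Proposition 3.1). Its answer involves expected preimage sizes, which are computed in closed form only for uncorrelated losses. Finally, it concerns the loss that the algorithm observes, rather than the true loss of the returned architecture. How well does local search do when the landscape is both correlated and noisy?

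We answer this question for Gaussian landscapes as $L\to\infty$. Let $C(d)$ be the correlation at distance $d$, and let $\sigma^2$ be the noise variance.

**Our contributions.**

- We prove that the true loss of the output is
$$-(1+o(1))\,\frac{1+C(1)}{\sqrt{1+\sigma^2-C(2)}}\,\sqrt{2\log s}$$
with high probability. In particular, $\mathrm{pdf}_n$ and $\mathrm{pdf}_e$ do not determine performance.
- We find the exact exponent of the probability of doing better, and show that it is monotone in the noise.
- For exponentially decaying correlations and positive noise, we extend the analysis to the global optimum. Its basin has size $\exp((c+o(1))\log^2L)$, with $c$ explicit.

## 2 Related Work

The closest result is the theorem of White et al. [2021]. In evolutionary biology, hill climbing is called the greedy adaptive walk. Orr [2003] analyzed it for independent values. Park et al. [2016] studied its length when independent noise is added to a linear function. They reformulate the walk as a game with independent maxima in each round, and the ideal search in our proofs is a version of this idea for correlated fields. Benning [2025] proves deterministic limits for gradient methods on high-dimensional isotropic Gaussian functions, a continuous counterpart of our law of large numbers.

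Correlated random landscapes go back to Weinberger [1990]; see also Stadler and Happel [1999]. Exact integrals for the expected number of local optima of isotropic Gaussian landscapes are known [Hwang et al., 2018, Ghafari et al., 2026]. We include the corresponding exponent in Theorem 4.1(i) only for comparison. To our knowledge, the other parts of that theorem are new.

We bound the number of moves by anti-concentration, as is usual in smoothed analysis [Angel et al., 2017]. Exponential tilting and normal comparison [Leadbetter et al., 1983] are also standard tools.

## 3 Preliminaries

Fix $q\ge2$. Let $A=\{0,\dots,q-1\}^L$, with Hamming distance $d$, size $n=q^L$ and degree $s=(q-1)L$. NASBench-201 has $q=5$ and $L=6$. We first explain why the earlier model must be changed.

**Proposition 3.1.** *Let $q\ge3$. Suppose that every loss has density $\mathrm{pdf}_n$. Suppose also that, given that a vertex has loss $x$, its neighbors have independent losses with density $\mathrm{pdf}_e(x,\cdot)$, positive wherever $\mathrm{pdf}_n$ is. Then $\mathrm{pdf}_e(x,\cdot)=\mathrm{pdf}_n$ for almost every such $x$.*

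*Proof.* Compute the joint density on a triangle from two of its vertices:
$$\mathrm{pdf}_n(x)\,\mathrm{pdf}_e(x,y)\,\mathrm{pdf}_e(x,z)=\mathrm{pdf}_n(y)\,\mathrm{pdf}_e(y,x)\,\mathrm{pdf}_e(y,z).$$
On each side, the first two factors give the positive density of the same pair. Cancelling them shows that $\mathrm{pdf}_e(x,z)$ does not depend on $x$, so it equals the marginal density. ∎

**The model.** The true loss $\ell$ is a centered Gaussian field on $A$ with
$$\operatorname{Cov}(\ell(u),\ell(v))=C(d(u,v)),\qquad C(d)=\int\rho^d\,\mu(d\rho),$$
where $\mu$ is any probability measure on $[0,1)$ and $0^0=1$. By Hausdorff's moment theorem, this covers every completely monotone $C$ with $C(0)=1$ and $C(d)\to0$. The kernel $\rho^{d(u,v)}$ is a tensor power of a positive semidefinite matrix, so the field exists.

The algorithm observes $X=\ell+\sigma\xi$. The $\xi(v)$ are independent standard normals, independent of $\ell$ and drawn once per architecture. Let $\mathtt{LS}^*(v)$ be the output of local search on $X$ started at $v$, and let $v^*$ minimize $\ell$. The parameters $q,\mu,\sigma$ are fixed as $L\to\infty$.

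**Notation.** Let $\bar\rho$ be the supremum of the support of $\mu$, and put
$$\theta=\sqrt{2\log s},\quad b^2=1+\sigma^2-C(2),\quad \tau^2=1+\sigma^2-2C(1)+C(2),\quad \kappa=\frac{1+C(1)}b.$$
Let $\Delta_d=C(d)-C(d+1)$ and $\alpha_d=(C(d)-C(d+2))/b$. Let $a_0=b$, and $a_d=\alpha_d$ for $d\ge1$. Write $g(x)=1-(1-x)_+^2$, and let $\bar\Phi$ be the standard normal tail. We count successful starting points by
$$M(t)=|\{v\in A:\ell(\mathtt{LS}^*(v))\le-t\theta\}|.$$

## 4 Theoretical characterization

This section states the results. Full proofs are in Appendix A. Define
$$F(\lambda,\eta)=2\lambda t+2\eta b-\lambda^2-2\lambda\eta\Delta_0-\eta^2\tau^2-\sum_{d\ge0}g\big(\lambda\alpha_d+\eta(a_d-a_{d+1})\big),$$
$$I(t)=\max_{\lambda,\eta\ge0}F(\lambda,\eta),\qquad R(t)=\frac{\log t}{\log(1/\bar\rho)}.$$
The maximum exists because $F$ is continuous and tends to $-\infty$ in the quadrant. The function $I$ is finite and convex on $\mathbb R$, hence continuous.

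**Theorem 4.1.** *For every $q\ge2$, $\mu$ and $\sigma\ge0$, the following hold.*

*(i) The expected number of local minima of $X$ is $n\,s^{-b^2/\tau^2+o(1)}$.*

*(ii) For every fixed $t\ge0$,*
$$\mathbb E M(t)=n\,s^{-I(t)+o(1)}.$$

*(iii) From any starting point $v$, $\ell(\mathtt{LS}^*(v))/\theta\to-\kappa$ in probability. Moreover, $I(t)=0$ exactly when $t\le\kappa$.*

*(iv) If $\sigma>0$ and $0<\bar\rho<1$, then for every sequence $t\to\infty$ with $t\le\sqrt L$,*
$$\mathbb E M(t)=n\,s^{-t^2+(1+o(1))R(t)}.$$

*Proof sketch.* Editing an unused position adds an independent Gaussian term of variance $b^2$. The best such term is about $-b\theta$, and it still contributes $-\alpha_d\theta$ to the true loss $d$ edits later. These contributions sum to $-\kappa\theta$.

For the upper bounds, we compare local search with a process that receives independent offers of unused positions. The comparison keeps all moves that revisit a position, and it is accurate on very rare events. For the lower bound in (ii), we tilt the field so that the search follows one prescribed path. The multiplier $\lambda$ enforces the target loss, and $\eta$ makes the search stop there. ∎

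Part (iv) reaches the level of the global optimum. It yields the count studied by White et al., with high probability.

**Corollary 4.2.** *Let $\sigma>0$ and $0<\bar\rho<1$. Let $\epsilon=\epsilon_L\ge0$ be such that $t=(\sqrt{2\log n}-\epsilon)/\theta\to\infty$. With probability tending to one,*
$$|\{v:\ell(\mathtt{LS}^*(v))-\ell(v^*)\le\epsilon\}|=e^{\epsilon\sqrt{2\log n}-\epsilon^2/2}\;s^{(1+o(1))R(t)}.$$
*In particular, the number of starting points that converge to $v^*$ is*
$$\exp\Big((1+o(1))\frac{\log^2L}{2\log(1/\bar\rho)}\Big).$$

The constant $\kappa$ decreases with $\sigma$. The next theorem extends this to the whole exponent.

**Theorem 4.3.** *If $\sigma=0$, the maximum defining $I(t)$ is attained with $\eta=0$. If $C(1)>0$, then $I(t)$ is nondecreasing in $\sigma$, and strictly increasing wherever it is positive.*

**Discussion.** Take $\sigma=0$ and $C(1)=1/2$, which fixes both $\mathrm{pdf}_n$ and $\mathrm{pdf}_e$. The correlation $C(2)$ can be any number in $[1/4,1/2)$. Over this range, $\kappa$ rises from $\sqrt3$ toward $3/\sqrt2$, while $b^2/\tau^2$ falls from $3$ toward $1$. So no formula in those two densities alone can describe local search on these landscapes. The example also shows that more local minima can accompany better outputs.

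When $\sigma=0$, applying a strictly increasing function to $\ell$ does not change the search. Parts (i)–(iii) therefore transfer to non-Gaussian marginals.

## 5 Conclusion

We determined the typical performance of local search, and the probability of exceptional performance, on correlated Gaussian landscapes with noisy evaluations. The results are asymptotic and make no numerical prediction for a cell with six edges. Natural next steps are non-Gaussian dependence, and correlation lengths that grow with $L$.

## A Details from Section 4

By symmetry we change signs, so that the search **maximizes** $X$, and we start it at $0$. Let $\hat v$ be its output and $T$ its number of moves. Then $\mathbb EM(t)=n\,\mathbb P(\ell(\hat v)\ge t\theta)$. Throughout, $L$ is large and constants may depend on $q,\mu,\sigma$.

We use Nazarov's inequality [Chernozhukov et al., 2017] in the following form. Consider $N$ jointly Gaussian variables with arbitrary means and variances at least $\varsigma^2>0$. Their maximum lies in a given interval of length $x$ with probability at most $x(\sqrt{2\log N}+2)/\varsigma$.

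### A.1 Decomposing the landscape

Adjoin a point $*$ to $[0,1)$, set $\rho(*)=0$, and let $\hat\mu=\mu+\sigma^2\delta_*$. A *weight* is a linear combination of $1_*$ and powers of $\rho$. Take centered jointly Gaussian variables $X_\varphi(v)$, linear in the weight $\varphi$, with
$$\operatorname{Cov}(X_\varphi(u),X_\psi(v))=\int\varphi\psi\,\rho^{d(u,v)}\,d\hat\mu.$$
We may identify $X=X_1$, $\ell=X_{1-1_*}$ and $\sigma\xi=X_{1_*}$. Define
$$V(\varphi)=\int\varphi^2d\hat\mu,\qquad c_d(\varphi)=\frac1b\int\varphi\,\rho^d(1-\rho^2)\,d\hat\mu.$$
For $\varphi\ge0$, the sequence $c_d(\varphi)$ is nonincreasing and summable. We have $a_d=c_d(1)$ and $\alpha_d=c_d(1-1_*)$. Telescoping gives $\sum\alpha_d=\kappa$ and $\sum a_d=\kappa+\sigma^2/b$.

For $v_i=0$ and $x\ne0$, put
$$D_\varphi(v;i,x)=X_\varphi(v+xe_i)-X_{\rho\varphi}(v),\qquad Y(v;i,x)=D_1(v;i,x)/b.$$
For $\varphi,\psi\ge0$ and $d=d(u,v+xe_i)$, direct calculation gives
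$$\operatorname{Cov}(D_\varphi(v;i,x),X_\psi(u))=\begin{cases}0,&u_i=0,\\ b\,c_d(\varphi\psi),&u_i=x,\\ \int\varphi\psi\rho^d(1-\rho)\,d\hat\mu\in[0,b\,c_d(\varphi\psi)],&\text{otherwise.}\end{cases}\tag{1}$$

Let $A_k$ be the set of vertices supported on $\{1,\dots,k\}$. By (1), the families $\{D_\varphi(v;i,x):v\in A_k\}$ for $i>k$ are independent of each other and of all the fields on $A_k$. The $Y$'s are standard normal. Two distinct ones with the same $i$ have correlation in $[0,\gamma]$, where $\gamma=a_1/a_0<1$.

**Proof of Theorem 4.1(i).** The origin is a local maximum exactly when $X_{1-\rho}(0)>b\max_{i,x}Y(0;i,x)$. The two sides are independent, and the left side has variance $\tau^2$. The maximum is at most $\theta$ with probability tending to one. It includes $L$ independent normals, so for fixed $\varepsilon>0$ it exceeds $(1-\varepsilon)\theta$ except with probability $s^{-\omega(1)}$. The Gaussian tail gives the claim. ∎

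### A.2 The ideal search

Put
$$\delta=(1-\gamma)/8,\qquad s'=s(1-s^{-\delta/2}),\qquad H=\lceil s^{1/\sqrt{\log\log s}}\rceil.$$
An *offer* is a variable $Z\in[-\infty,\infty)$ with $\mathbb P(Z\le z)=e^{-s'\bar\Phi(z)}$. On $\mathbb R$, its density relative to the standard normal law is $s'e^{-s'\bar\Phi(z)}\le s$. Its Lebesgue density is at most $1+\theta$. Indeed, for $z\le\theta$ the normal density is at most $(1+\theta)\bar\Phi(z)$, and for $z>\theta$ it is at most $1/s$. Also, $Z-\theta\to0$ in probability.

The *ideal search*, with law $Q$, starts at $0$ with no open coordinates and with the fields at $0$ sampled as above. Suppose that coordinates $1,\dots,k$ are open, the fields on $A_k$ have been sampled, and the current vertex is $v$. An iteration draws an independent offer $Z$ and acts according to the largest of the following values.

- If it is $X(v)$, the search stops.
- If it is $X(u)$ for a neighbor $u\in A_k$, the search moves to $u$.
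- If it is $X_\rho(v)+bZ$, the search *opens* coordinate $k+1$. It samples the family $D(\cdot\,;k+1,\cdot)$ afresh, conditioned on $Y(v;k+1,1)=Z$. This defines the fields on $A_{k+1}$, and the search moves to $v+e_{k+1}$.

We run at most $H$ iterations. Let $K$ be the number of coordinates opened. The *record* consists of the path $\pi$, including whether it stopped, and the fields on $A_K$.

The first $H$ iterations of the real search also give a record. We number the coordinates in order of first use, and in each one we transpose the first letter used with $1$.

**Lemma A.1.** *For every function $W\ge0$ of the record,*
$$\mathbb EW\le2\,\mathbb E_QW+e^{-\sqrt s}\max_\pi\mathbb E\,W(\pi,\cdot),$$
*where the last expectation is over the unconditioned Gaussian fields.*

*Proof.* Fix a path $\pi$ with $k$ openings. Iteration $j$ goes from $v_j$ to $v_{j+1}$, with $v_{j+1}=v_j$ at a stop. Put $z_j=(X(v_{j+1})-X_\rho(v_j))/b$. Let $G$ be the event that each $v_{j+1}$ is at least as good as $v_j$ and all neighbors of $v_j$ in the coordinates already open.

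At an opening, the offer equals $z_j$. At any other iteration, it must be below $z_j$. Hence
$$\mathbb E_Q[W;\pi]=s'^{\,k}\,\mathbb E\Big[W(\pi,\cdot)\,1_G\prod_je^{-s'\bar\Phi(z_j)}\Big].\tag{2}$$

At most $s^k$ real paths are relabeled to $\pi$, and they contribute equally. Following $\pi$ requires $G$, and also $Y(v_j;i,x)\le z_j$ for all $j$, all $x$ and all $i>k$. Given the fields on $A_k$, the latter event has probability $(1-P_0)^{L-k}$, where
$$P_0=\mathbb P(\exists j,x:\ Y(v_j;L,x)>z_j)$$
with the $z_j$ held fixed.

If some $z_j<\theta/2$, then $(1-P_0)^{L-k}\le e^{-s^{2/3}}$. There are at most $(s+1)^H$ real paths, so these cases contribute at most the error term.

Otherwise, let $Y,Y'$ be two of the variables defining $P_0$, with thresholds $z\le z'$. Since $\bar\Phi(x)e^{x^2/2}$ decreases,
$$\mathbb P(Y>z,Y'>z')\le\bar\Phi\big(z\sqrt{2/(1+\gamma)}\big)\le s^{-\delta}\bar\Phi(z).$$
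Bonferroni's inequality gives $P_0\ge(1-qHs^{-\delta})(q-1)\sum_j\bar\Phi(z_j)$. Therefore $(1-P_0)^{L-k}\le\prod_je^{-s'\bar\Phi(z_j)}$. Compare with (2) and use $(s/s')^H\le2$. ∎

We next bound exponential moments at a fixed vertex $w$. List its support as $i_0>\dots>i_{m-1}$, and put $k(w)=i_0$, with $k(0)=0$. Let $w^{<i}$ be $w$ with all coordinates from $i$ onward set to zero. Then
$$X_\varphi(w)=\sum_{d<m}U_d+X_{\rho^m\varphi}(0),\qquad U_d=D_{\rho^d\varphi}(w^{<i_d};i_d,w_{i_d}).\tag{3}$$
The unconditioned variance of $U_d$ is $V_d=V(\rho^d\varphi)-V(\rho^{d+1}\varphi)$.

**Lemma A.2.** *Let $\varphi\ge0$ and $c_d=c_d(\varphi)$. Given the history through the opening of coordinate $i_d-1$ (the initial state if $i_d=1$), the $Q$-expectation of $e^{\theta U_d}1_{K\ge i_d}$ is at most*
$$s^{V_d}\min\{Hs^{g(c_d)},\,s^{3c_d}\}.$$
*Consequently,*
$$\mathbb E_Q[e^{\theta X_\varphi(w)};K\ge k(w)]\le s^{V(\varphi)+3\sum_dc_d}.\tag{4}$$

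*Proof.* Suppose that coordinate $i_d$ is opened from $v$ by the offer $Z$. By (1), $U_d$ is then normal with mean $cZ$ and variance $V_d-c^2$, where $c\in[0,c_d]$ depends only on $v$. Its exponential moment is $s^{V_d-c^2}e^{\theta cZ}$.

The density bound gives $\mathbb Ee^{\theta cZ}\le s^{1+c^2}$. For $c\le1$, Jensen's inequality gives $\mathbb Ee^{\theta cZ}\le(\mathbb Ee^{\theta Z})^c\le s^{2c}$. So each of the at most $H$ possible opening times contributes at most $s^{V_d+g(c_d)}$.

If $c_d>1$, this also implies the second bound. If $c_d\le1$, bound $e^{\theta cZ}$ by $(1+\sum_je^{\theta Z_j})^{c_d}$, summing over the next $H$ offers. The expectation is at most $(1+Hs^2)^{c_d}\le s^{3c_d}$. Successive conditioning in (3) gives (4). ∎

**Lemma A.3.** *If $(\log s)^{0.9}\le k\le(\log s)^8$, then $Q(K\ge k)\le(\log s)^{-k/40}$.*

*Proof.* Put $B=k(\log s)^{-0.3}$ and $\varepsilon=(\log s)^{-0.2}$. By (4), outside an event of probability $q^ks^{O(1)}e^{-\theta B}$, the event $K\ge k$ implies $X(0)\ge-B$ and $\max_{A_k}X\le B$.

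For $1\le i<k$, consider the gain in $X$ at the iteration immediately after opening $i$. Call it *small* if it lies in $(0,b\varepsilon]$. On the event just described, all but $2B/(b\varepsilon)=o(k)$ of these gains are small. We claim that each is small with probability at most $(\log s)^{-0.1}$, given the history up to the offer that opens $i$.

Say that this offer moves the search from $v$ to $v'$. The value $X(v')$ is determined by the conditioning. Each neighbor $u\ne v$ of $v'$ in $A_i$ has $u_i\neq0$, so $X(u)$ has conditional variance at least $b^2(1-\gamma^2)$. The conditional variance of $X_\rho(v')$ is
$$\min_c\int(\rho-c)^2(1-\rho^2)\,d\hat\mu.$$
If this is positive, condition also on the next offer and apply Nazarov's inequality. The probability of a small gain is $O(\varepsilon\sqrt{\log\log s})$, as claimed.

Otherwise, $\rho$ equals a constant $\rho_0$ almost everywhere, so $X_\rho=\rho_0X$. Nazarov's inequality still handles moves inside $A_i$. An opening gains $b(Z-y)$, where $y=(1-\rho_0)X(v')/b$. There are two cases.

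- If $|y-\theta|>2\varepsilon$, a small gain by an opening forces $|Z-\theta|>\varepsilon$. This has probability $O(e^{-\theta\varepsilon})$.
- If $|y-\theta|\le2\varepsilon$, redefine small to mean a gain in $(0,(\log s)^{-0.7}]$. By the density bound, an opening has such a gain with probability $O((\log s)^{-0.2})$. This case confines $X(v')$ to an interval of length $O(\varepsilon)$. So the redefinition adds only $O(\sqrt{\log s})=o(k)$ gains that are not small.

The claim follows. Whether the earlier gains were small is determined by the history on which we conditioned. A union bound over the sets of small gains now gives
$$Q(K\ge k)\le q^ks^{O(1)}e^{-\theta B}+2^k(\log s)^{-k/20}\le(\log s)^{-k/40}.\qquad∎$$

Let $S$ be the event that the search stops within $H$ iterations and $K\le(\log s)^8$. A search that has not stopped has visited more than $H$ vertices of $A_K$. So $S^c$ implies $K\ge\lfloor\log_qH\rfloor$, and Lemmas A.1 and A.3 give
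$$Q(S^c)+\mathbb P(S^c)=s^{-\omega(1)}.\tag{5}$$

**Lemma A.4.** *Uniformly over weights $\varphi\ge0$ and integers $r\ge1$,*
$$\mathbb E_Q[e^{\theta X_\varphi(\hat v)};S]\le(qH^2)^r\,s^{V(\varphi)+\sum_dg(c_d(\varphi))+E_r+o(1)},$$
*where $E_r=2V(\rho^r\varphi)+3\sum_{d\ge r}c_d(\varphi)$.*

*Proof.* We sum $\mathbb E_Q[e^{\theta X_\varphi(w)};K\ge k(w)]$ over all $w$ with $k(w)\le(\log s)^8$. Form $w'$ by setting the last $r$ nonzero coordinates of $w$ to zero, or all of them if there are fewer.

Integrate out those coordinates with the first bound of Lemma A.2. If $w'=0$, also integrate the last term of (3). This costs at most $H^rs^{V(\varphi)+\sum g(c_d(\varphi))}$. If $w'\ne0$, the remaining factor is
$$\mathbb E_Q[e^{\theta X_{\rho^r\varphi}(w')};K\ge k(w')]\le Q(K\ge k(w'))^{1/2}s^{E_r},$$
by Cauchy–Schwarz and (4) for the weight $2\rho^r\varphi$.

Each $w'$ arises from at most $(qH)^r$ vertices $w$, and at most $q^k$ vertices have $k(w')=k$. Finally, Lemma A.3 gives $\sum_{k\le(\log s)^8}q^kQ(K\ge k)^{1/2}=s^{o(1)}$. ∎

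For fixed $\varphi$, let $L\to\infty$ and then $r\to\infty$. This gives
$$\mathbb E_Q[e^{\theta X_\varphi(\hat v)};S]\le s^{V(\varphi)+\sum_dg(c_d(\varphi))+o(1)}.\tag{6}$$

### A.3 Proof of Theorem 4.1(ii)

Let $(\lambda,\eta)$ maximize $F$, and put
$$\varphi=\lambda(1-1_*)+\eta(1-\rho),\qquad c_d=c_d(\varphi)=\lambda\alpha_d+\eta(a_d-a_{d+1}).$$
Then $X_\varphi=\lambda\ell+\eta(X-X_\rho)$ and $F=2\lambda t+2\eta b-V(\varphi)-\sum g(c_d)$.

**Upper bound.** Fix $\varepsilon>0$. Except with probability $s^{-\omega(1)}$, all $H$ offers exceed $(1-\varepsilon)\theta$. The last offer is rejected, so on $S$ we then have $X(\hat v)-X_\rho(\hat v)\ge(1-\varepsilon)b\theta$. If also $\ell(\hat v)\ge t\theta$, then $X_\varphi(\hat v)\ge(\lambda t+(1-\varepsilon)\eta b)\theta$. Markov's inequality and (6) give
$$Q(\ell(\hat v)\ge t\theta,\ S)\le s^{-I(t)+2\varepsilon\eta b+o(1)}.$$
Apply Lemma A.1 and (5), and let $\varepsilon\to0$.

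**Optimality conditions.** Put $f_d=(1-c_d)_+=g'(c_d)/2$ and $\Gamma(d)=\int\varphi\rho^d\,d\hat\mu$. The function $F$ is continuously differentiable, so
$$\int\varphi\,d\mu+\sum_df_d\alpha_d\ge t,\qquad \Gamma(0)-\Gamma(1)+\sum_df_d(a_d-a_{d+1})\ge b.\tag{7}$$
The first is an equality if $\lambda>0$, and the second if $\eta>0$. Multiplying them by $\lambda$ and $\eta$ and adding gives $\lambda t+\eta b=V(\varphi)+\sum f_dc_d$. Therefore
$$I(t)=V(\varphi)+\sum_d(2f_dc_d+f_d^2-1).\tag{8}$$

The next lemma will ensure that the tilted landscape increases along the prescribed path.

**Lemma A.5.** *For every $d\ge0$, $\ \Gamma(d)-\Gamma(d+1)\ge\sum_{i\ge0}a_i(c_{d+i}-c_{d+i+1})$.*

*Proof.* Let $\nu=b^{-2}(1-\rho^2)\hat\mu$, which is a probability measure. Define
$$\chi(x)=\int\frac{x-\rho}{1-x\rho}\,d\nu,\qquad \Psi_d=\int\frac{\varphi\,\rho^d\,\chi(\rho)}{1+\rho}\,d\nu.$$
We have $a_i=b\int\rho^i\,d\nu$ and $c_i=b\int\varphi\rho^i\,d\nu$. Summing geometric series gives
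$$\Gamma(d)-\Gamma(d+1)-\sum_ia_i(c_{d+i}-c_{d+i+1})=b^2\Psi_{d+1},$$
$$\sum_ic_i(a_i-a_{i+1})-\Gamma(0)+\Gamma(1)=b^2\Psi_0.\tag{9}$$
Since $f_i\ge1-c_i$, identity (9) shows that at every point $(\lambda,\eta)$,
$$\tfrac12\,\partial_\eta F\le b^2\Psi_0.\tag{10}$$

The function $\chi$ is continuous and increasing, with $\chi(0)\le0$ and $\chi(1)=1$. Let $x_0$ be its zero. Then $(\rho-x_0)\chi(\rho)\ge0$, so $\Psi_{d+1}\ge x_0\Psi_d$. It therefore suffices to show that $\Psi_0\ge0$ or $\Psi_1\ge0$.

If $\eta>0$, then $\partial_\eta F=0$, and (10) gives $\Psi_0\ge0$. If $\eta=0$, use $\int\chi(\rho)\,d\nu=0$, which holds by antisymmetry:
$$\Psi_1=\lambda\int\Big(\frac\rho{1+\rho}-\frac{x_0}{1+x_0}\Big)\chi(\rho)\,d\nu\ge0.\qquad∎$$

**Lower bound.** Suppose first that $C(1)>0$, so all $a_d$ are positive. Fix a large $k$ and put $\varepsilon=2a_k/b+k^{-2}$. Then $\varepsilon(b-a_k)>a_k$. Since $a_d$ is monotone and summable, $k\varepsilon\to0$ as $k\to\infty$. If $C(1)=0$, the argument below applies with $k=1$, letting $\varepsilon\to0$ at the end.

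Put $v_m=e_1+\dots+e_m$ and $Y_j=Y(v_{j-1};j,1)$. The $Y_j$ are independent. The numbers $p_j=f_{k-j}+\varepsilon$ are positive and nonincreasing in $j$. Tilt the Gaussian law by $e^{\theta\Xi}$, where
$$\Xi=X_\varphi(v_k)+\sum_{j=1}^kp_jY_j.$$
This adds $\theta\operatorname{Cov}(U,\Xi)$ to each Gaussian variable $U$. Write $h(u)=\operatorname{Cov}(X(u),\Xi)$. The set $A_k$ is fixed, so strict inequalities between values of $h$ on $A_k$ hold for $X$ with tilted probability tending to one.

By (1), $h(v_m)=\Gamma(k-m)+\sum_{j\le m}p_ja_{m-j}$. Hence
$$h(v_m)-h(v_{m-1})=p_1a_{m-1}+\Gamma(k-m)-\Gamma(k-m+1)-\sum_{j=2}^m(p_{j-1}-p_j)a_{m-j}.$$
Since $p_{j-1}-p_j\le c_{k-j}-c_{k-j+1}$, Lemma A.5 shows that this is at least $p_1a_{m-1}>0$.

Now let $u\ne v_{m+1}$ be a neighbor of $v_m$, differing in coordinate $i$.

1. If $i\le m$ and $u_i=0$, then
$$h(u)-h(v_{m-1})=\sum_{i<j\le m}(p_ja_{m-j+1}-p_{j-1}a_{m-j})\le0.$$
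2. If $i\le m$ and $u_i\ge2$, each term of $h(u)$ is at most the corresponding term of $h(v_m)$. The term $j=m$ is at most $p_ma_1<p_ma_0$. So $h(u)<h(v_m)$.
3. If $m<i\le k$, then $h(u)-h(v_{m+1})\le p_ia_1-p_{m+1}a_0<0$.
4. If $i>k$, then $X(u)=X_\rho(v_m)+bY(v_m;i,u_i)$. These $Y$'s are not shifted, and with probability tending to one they are all at most $\theta$. For $m<k$, the shift of $Y_{m+1}$ is $(p_{m+1}+c_{k-m-1})\theta\ge(1+\varepsilon)\theta$, so $v_{m+1}$ beats $u$. For $m=k$, (7) shows that the shift of $X(v_k)-X_\rho(v_k)$ is at least $(b-a_k+\varepsilon(b-a_k))\theta>b\theta$, so $v_k$ beats $u$.

Thus, with tilted probability tending to one, the search follows $v_0,\dots,v_k$ and stops. By (7), the shift of $\ell(v_k)$ is at least $(t-\sum_{d\ge k}\alpha_d)\theta$.

Fix $t'<t$ and take $k$ large. Under the tilt, $\Xi=\theta\operatorname{Var}\Xi+O_P(1)$. So the original probability of following this path and stopping with $\ell(v_k)\ge t'\theta$ is at least $s^{-\operatorname{Var}\Xi-o(1)}$. There are $(1-o(1))s^k$ symmetric paths, giving disjoint events. Finally, by (8),
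$$\operatorname{Var}\Xi-k=V(\varphi)+\sum_{d<k}(2f_dc_d+f_d^2-1)+O(k\varepsilon)\longrightarrow I(t).$$
Hence $\mathbb P(\ell(\hat v)\ge t'\theta)\ge s^{-I(t)-o(1)}$ whenever $t'<t$. Continuity of $I$ completes the proof. ∎

### A.4 Proof of Theorem 4.1(iii)

For $t>\kappa$, we have $\partial_\lambda F(0,0)=2(t-\kappa)>0$. So $I(t)>0$, and (ii) gives $\mathbb P(\ell(\hat v)\ge t\theta)\to0$.

For the other direction, work under $Q$. Fix $k$, taking $k=1$ if $C(1)=0$. Let $h$ be as in A.3, but with $\varphi=0$ and all $p_j=1$. Then $h(v_m)-h(v_{m-1})=a_{m-1}>0$, and cases 1 and 2 still apply.

Suppose that the first $m$ iterations are openings. The offers are $\theta+o_P(1)$, so $X=\theta h+O_P(1)$ on $A_m$. The value of the next opening is $\theta h(v_{m+1})+O_P(1)$. By induction, the first $k$ iterations are openings with probability tending to one. Since $X$ increases along the path and $k$ can be taken large, for each $\varepsilon>0$,
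$$Q\big(X(\hat v)\ge(\kappa+\sigma^2/b-\varepsilon)\theta,\ S\big)\to1.$$

Next apply (6) to $\varphi=\lambda1_*$. Here $V=\lambda^2\sigma^2$ and $\sum g(c_d)\le2\lambda\sigma^2/b$. For small $\lambda>0$,
$$Q\big(\sigma\xi(\hat v)\ge(\sigma^2/b+\varepsilon)\theta,\ S\big)\le s^{\lambda^2\sigma^2-2\lambda\varepsilon+o(1)}\to0.$$
Subtracting shows that $S$ holds and $\ell(\hat v)\ge(\kappa-2\varepsilon)\theta$ with $Q$-probability tending to one. Lemma A.1, applied to the complement, transfers this to the real search. Part (ii) and continuity then give $I(t)=0$ for $t\le\kappa$. ∎

### A.5 Proofs of Theorem 4.1(iv) and Corollary 4.2

Here $\sigma>0$ and $0<\bar\rho<1$. The events of interest can be exponentially rare in $L$, so we need a stronger bound on long searches than (5).

**Lemma A.6.** *For $0\le\beta\le L$, $\ \mathbb E[e^{\beta\ell(\hat v)};T\ge\log^8s]\le e^{\beta^2/2}$.*

*Proof.* Let $\mathbb P_w$ be the law obtained by adding $\beta C(d(\cdot,w))$ to $X$. By Gaussian tilting, we must show that
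$$\sum_w\mathbb P_w(\hat v=w,\ T\ge\log^8s)\le1.$$
Choose $r_1=O(\log L)$ with $L\bar\rho^{\,r_1}\le L^{-5}$. We first prove that, for all $w$ and all $\beta\in[0,L]$,
$$\mathbb P_w(T\ge m)\le e^{-m}\qquad(m\ge\log^6s).\tag{11}$$

Except with probability $e^{-2m}$, the centered field is $O(\sqrt{m\log s})$ on the ball of radius $m$ about $0$. The values of $X$ on this ball then lie in $r_1+1$ intervals of that length. So at most $O(\sqrt m\log^{5/2}s)\le m/2$ of the first $m$ moves gain more than $1/\log s$.

Condition on $\ell$ and on all values seen so far. The current vertex is the best one seen, and unseen neighbors have independent noise. By Nazarov's inequality, the next gain lies in $(0,1/\log s]$ with probability $O((\log s)^{-1/2})$. A union bound over at most $2^m$ sets of moves proves (11).

By (11), the vertices with $d(0,w)\le2\log^6s$ contribute at most $e^{O(\log^7s)-\log^8s}=o(1)$.

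For any other $w$, let $\mathcal E_w$ be the event that the search comes within distance $r_1$ of $w$ in at most $L^2$ moves. Deciding $\mathcal E_w$ takes $O(L^3)$ adaptive evaluations, each shifted by at most $L^{-5}$. Condition on the unshifted true loss and subtract it from these evaluations. If all resulting residuals have absolute value at most $L$, their log-likelihood ratio between $\mathbb P_w$ and $\mathbb P$ is $O(1/L)$. This condition fails with probability $e^{-\Omega(L^2)}$. Using (11) with $m=L^2$, we get
$$\mathbb P_w(\hat v=w)\le2\,\mathbb P(\mathcal E_w)+e^{-\Omega(L^2)}.$$
Each $\mathcal E_w$ forces $T\ge\log^6s$, and at most $(L^2+1)(s+1)^{r_1}=e^{O(\log^2s)}$ of them occur together. By (11) with $\beta=0$, these vertices also contribute $o(1)$. ∎

**Upper bound in (iv).** Apply Lemma A.4 with $\varphi=t(1-1_*)$ and $r=\lceil R(t)\rceil$. Since $c_d\le t\bar\rho^{\,d}/b$, we have $E_r=O(1)$ and $\sum g(c_d)\le r+O(1)$. Also, $(qH^2)^r=s^{o(r)}$.

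On $S^c$ we have $T\ge\log^8s$. Lemma A.1, and Lemma A.6 with $\beta=t\theta$, therefore give
$$\mathbb Ee^{t\theta\ell(\hat v)}\le s^{t^2+(1+o(1))R(t)}.$$
Markov's inequality multiplies this by $s^{-2t^2}$, as required.

**Lower bound in (iv).** Let $B\ge1$ be a large constant, and let $r$ be the largest integer with $t\Delta_{r-1}\ge B$. The sequence $\Delta_d$ decreases, and $\Delta_d^{1/d}\to\bar\rho$. So $r=(1+o(1))R(t)$. Also, $r\le R(t)+1=O(\log s)$, independently of $B$.

Condition on $\ell(w)=y\ge t\theta$. Then $X=yC(d(\cdot,w))+X'$, where $X'$ is centered Gaussian with variances at most $1+\sigma^2$. Fix $v$ at distance $r$ from $w$. The shortest paths from $v$ to $w$, together with their neighbors, contain at most $2^r(s+1)=s^{O(1)}$ vertices. For $B$ large, $|X'|<B\theta/2$ on all of them with probability at least $1-1/s$. On that event, every move from $v$ approaches $w$, and the search stops at $w$.

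Call $w$ *good* if at least half of the vertices at distance $r$ converge to it. By Markov's inequality, $w$ fails to be good with conditional probability at most $2/s$. A good vertex attracts at least $\frac12(s/r)^r=s^{(1+o(1))R(t)}$ starting points. Since $\bar\Phi(t\theta)=s^{-t^2-o(R(t))}$, summing over $w$ proves (iv). ∎

**Proof of Corollary 4.2.** Put $y_0=\sqrt{2\log n}$, and define $y_1$ by $n\bar\Phi(y_1)=\log L$. Then $0<y_0-y_1=O(\log L/\sqrt L)$.

Let $1\le y\le y_1$. For two standard normals with correlation $c$, the derivative in $c$ of the probability that both exceed $y$ is their joint density at $(y,y)$. Hence, at distance $d\ge1$,
$$\frac{\mathbb P(\ell(u)\ge y,\ \ell(v)\ge y)}{\bar\Phi(y)^2}-1=O\big(L\,C(d)\,n^{2C(d)/(1+C(d))}\big).$$
Pairs with $d\le\sqrt L$ form a fraction $n^{-1+o(1)}$ of all pairs, and $2C(1)/(1+C(1))<1$. For the other pairs, the bound is $O(L\bar\rho^{\sqrt L})$. By Chebyshev's inequality, $|\{w:\ell(w)\ge y\}|=(1+o_P(1))\,n\bar\Phi(y)$. Together with $n\bar\Phi(y_0)\to0$, this gives $y_1\le\max\ell\le y_0$ with high probability.

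The desired count is then at most $M((y_1-\epsilon)/\theta)$. Replacing $y_0$ by $y_1$ changes $s^{-t^2}$ by a factor $s^{O(1)}$. So (iv) and Markov's inequality give the upper bound $n\,s^{-t^2+(1+o(1))R(t)}$.

For the lower bound there are two cases.

- If $t\theta\le y_1$, then with high probability at least $\frac12n\bar\Phi(t\theta)$ vertices above level $t\theta$ are good. All of them are within $\epsilon$ of the optimum.
- If $t\theta>y_1$, then $ns^{-t^2}=s^{O(1)}$. Define good vertices using the level $y_1$. Except with probability $2\log L/s$, all vertices above that level are good. With high probability they include the optimum.

Both cases give the matching bound. Finally, $ns^{-t^2}=e^{\epsilon y_0-\epsilon^2/2}$, and $\log t=(\frac12+o(1))\log L$ when $\epsilon=0$. ∎

### A.6 Proof of Theorem 4.3

When $\sigma=0$, the function $\varphi/(1+\rho)$ is nonincreasing in $\rho$ for all $\lambda,\eta\ge0$. The function $\chi$ increases and has $\nu$-mean zero, so $\Psi_0\le0$. By (10), $F$ is nonincreasing in $\eta$. This proves the first statement.

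Now let $C(1)>0$ and $\sigma>0$. Put $J_d=\Delta_d+\Delta_{d+1}$, so that $b^2=J_0+\sigma^2$ and $\tau^2=b^2-2\Delta_1$. We claim that every maximizer satisfies
$$\lambda\Delta_0\ge2\eta\Delta_1.\tag{12}$$
We may assume $\eta>0$. With $\lambda$ and $\eta$ held fixed, expanding (9) gives
$$b^2\Psi_0=B_1+B_2/b^2,\qquad B_1=\lambda\Delta_1-2\eta\Delta_2,$$
where $B_2$ does not depend on $b$. This expression is nonnegative at the actual $b$, by (10). It is nonpositive at $b^2=J_0$, by the previous paragraph. Thus $B_1(1-J_0/b^2)\ge0$, so $B_1\ge0$. Cauchy–Schwarz gives $\Delta_1^2\le\Delta_0\Delta_2$, and (12) follows.

Write $c_0=x+y$, with $x=\eta b$ and $y=(\lambda J_0-\eta J_1)/b$. Since $J_0\ge\Delta_0$ and $J_1\le2\Delta_1$, (12) gives $y\ge0$. If $\eta>0$, the equality in (7), together with (12), gives $b\ge\lambda\Delta_0+\eta\tau^2\ge\eta b^2$. So $0\le x\le1$ in all cases.

Differentiating at fixed $\lambda$ and $\eta$, we obtain
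$$\frac b2\,\partial_bF=x-x^2-f_0(x-y)+\sum_{d\ge1}f_dc_d.$$
If $f_0=0$, the terms before the sum equal $x-x^2\ge0$. Otherwise $f_0=1-x-y>0$, and they equal $y-y^2\ge0$. The sum is nonnegative. It is positive if $I(t)>0$, because then $(\lambda,\eta)\ne(0,0)$ and $0<c_d\to0$.

The maximizers are locally bounded in $b$, so $I(t)$ is continuous in $b$. Its lower right Dini derivative is at least $\partial_bF$ at a maximizer. Hence $I(t)$ is nondecreasing in $b$, and strictly increasing where it is positive. Since $b$ increases with $\sigma$, the theorem follows. ∎
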